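# The Best Constant in Polynomial Time Optimal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function from a compact model class is to be recovered from linear data. Over-parameterized optimization with a penalty is known to do this with an error at most $C$ times the smallest one possible for the given data, for any $C>2$. We ask whether a procedure of polynomial cost can have a constant below $2$. Assuming $\mathrm{NP}\ne\mathrm{RP}$, we show that in general it cannot. This holds already for point values in two variables and error in $L_2$, both for the unit ball of $W^2(L_\infty)$ and for the convex hull of the ReLU dictionary. It also holds for the $\ell_1$ ball with Euclidean error. For model classes defined by an $L_p$ norm, $1<p<\infty$, we find the sharp constant $C_p<2$ of minimal norm interpolation. We prove that $C_p$ is the exact limit of polynomial time learning on $\ell_p$ balls when the error norm is part of the input. The lower bounds come from polytopes that are close to a segment whose direction is hard to find. Their construction does not use the PCP theorem.

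## 1. Introduction

Let $X$ be a real Banach space and let $K\subset X$ be a compact set, called the model class. We observe the values $w=\lambda(f)=(\lambda_1(f),\dots,\lambda_m(f))$ of $m$ linear functionals at an unknown $f\in K$. The candidates for $f$ form the set
$$K_w:=\{f\in K:\ \lambda(f)=w\}.$$
The error of an approximation $\hat f\in X$ and the best possible error are
$$E(\hat f):=\sup_{f\in K_w}\|f-\hat f\|_X,\qquad R(K_w)_X:=\inf_{\hat f\in X}E(\hat f).$$
The second number is the Chebyshev radius of $K_w$. One calls $\hat f$ *near optimal with constant $C$* if $E(\hat f)\le C\,R(K_w)_X$.

Binev, Bonito, DeVore and Petrova [5] showed that finite-dimensional optimization produces near optimal approximations. Suppose that $K=U(Y)$ is the unit ball of a normed space $Y$, that $\|\lambda_j\|_{X^*}=1$, and that $R(K_w)_X>0$. They take
$$\hat f\in\operatorname*{argmin}_{g\in\Sigma}\ \big(\|\lambda(g)-w\|+\mu\|g\|_Y\big),\qquad\text{where}\quad \sup_{f\in K}\operatorname{dist}(f,\Sigma\cap K)_X<\mu^2,\tag{1.1}$$
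and $\|\cdot\|$ is the normalized Euclidean norm on $\mathbb R^m$. Given $C>2$, this $\hat f$ is near optimal with constant $C$ once $\mu$ is small. Their theorems for general classes, for point values and for noisy data have the same restriction $C>2$.

The number $2$ enters through the triangle inequality, since any two points of $K_w$ are at most $2R(K_w)_X$ apart. A Chebyshev center has constant $1$, so one might expect a better designed loss function to lower the constant.

### 1.1. The cost of a learning procedure

By a *learning problem* we mean a family of instances $(K,X,\lambda,w)$ with $K_w\neq\emptyset$, each described by finitely many rational numbers. We call a constant $C$ *tractable* for the problem if some algorithm, given an instance and a rational $\delta>0$, finds an $\hat f$ with
$$E(\hat f)\le C\,R(K_w)_X+\delta$$
in time polynomial in the bit length of its input. The algorithm may be randomized, with success probability at least $2/3$.

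We use two conventions. A *polytope* is given as a rational linear image of the bounded solution set of finitely many rational linear inequalities, and a *polyhedral norm* is given by the polytope that is its dual unit ball. When $X$ is a space of functions of two variables, we require only that integrals of $\hat f$ over rectangles with rational vertices can be computed from the output, to any prescribed accuracy, in polynomial time. Splines and shallow ReLU networks with rational parameters meet this requirement.

Our question is the following.

**Which constants of near optimality are tractable?**

Under the standard hypothesis $\mathrm{NP}\ne\mathrm{RP}$, which says that satisfiability has no randomized polynomial time algorithm, we obtain the answers below. Here $1<p,q<\infty$, and $C_p$ is defined in (2.1).

| Model class | Data | Error norm | Tractable constants |
|---|---|---|---|
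| $U(\ell_1^N)$ | linear | $\ell_q^N$ | exactly $C\ge2$ |
| symmetric polytopes | linear, $w\in\lambda(rK)$, $0<r\le1$ | $\ell_q^N$ | exactly $C\ge1+r$ |
| $U(\ell_p^N)$ | linear | polyhedral | exactly $C\ge C_p$ |
| $U(W^2(L_\infty))$ on the square | point values | $L_q$ | none below $2$ |
| ReLU class on the disc | point values | $L_q$ | none below $2$ |

In the first three rows, the best tractable constant is attained by minimal norm interpolation, which makes no use of the error norm. The last two rows concern the two kinds of model classes that serve as examples in [5, §8].

### 1.2. Outline of the paper

In §2 we determine the constants of minimal norm interpolation and of (1.1). In §3 we construct the polytopes behind all of our lower bounds. We apply them to finite-dimensional classes in §4 and to point values in §5.

We finish the introduction by describing earlier work. It is classical that any element of $K_w$ has constant $2$, and that the minimal norm interpolant has constant $1$ when $Y$ is a Hilbert space [12, 15]. With noisy data, Chebyshev centers can be computed in certain Hilbert space settings [3, 7, 8].

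On the negative side, the circumradius of a polytope is NP-hard to compute [9], and Brieden [6] showed that it is hard to approximate. See also [4] for quadratic programming. Xia, Yang and Wang [17] proved that the exact Chebyshev center problem for an intersection of balls is NP-hard. Hardness of the radius does not answer our question, because the radius is hard even for symmetric sets, whose center is known. We are not aware of an earlier result that excludes a fixed constant $C>1$.

Our construction borrows several tools. These are low degree extensions with axis-parallel lines [1], consistent local distributions [14], and rounding by conditioning [2]. The first two also appear together in the theory of no-signaling proofs [11]. The reduction of a linear system to elementary averaging relations in §5 is a standard device; compare [13].

## 2. The constant of minimal norm interpolation

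In this section $K=U(Y)$ is compact in $X$, and the $\lambda_j$ are linear on $Y$ and continuous on $K$. By compactness, $K_w$ contains an element $f_w$ of smallest $Y$ norm.

For $1<p<\infty$, let $D(t):=|1+t|^p-1-pt$. This function is strictly convex, and its minimum is $D(0)=0$. For $\tau>0$ the equation $D(t)=\tau$ therefore has two roots $t_-(\tau)<0<t_+(\tau)$. We define
$$\kappa_p:=\sup_{\tau>0}\frac{\max|t_\pm(\tau)|}{\min|t_\pm(\tau)|},\qquad C_p:=\frac{2\kappa_p}{1+\kappa_p}=\sup_{\tau>0}\frac{2\max|t_\pm(\tau)|}{t_+(\tau)-t_-(\tau)}.\tag{2.1}$$
The first ratio is continuous in $\tau$ and tends to $1$ as $\tau\to0$ and as $\tau\to\infty$. Hence $\kappa_p<\infty$ and $1\le C_p<2$. By the definition of $\kappa_p$,
$$D(-t/\kappa_p)\le D(t),\qquad t\in\mathbb R.\tag{2.2}$$

**Theorem 2.1.**

(i) *The interpolant $f_w$ is near optimal with constant $1+\|f_w\|_Y$.*

(ii) *Suppose that $\|g\|_Y=\|Tg\|_{L_p(\nu)}$ for a linear map $T$, a measure $\nu$, and $1<p<\infty$. Then $f_w$ is near optimal with constant $C_p$.*

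*Proof.* Suppose that $\varepsilon\ge0$ has the property
$$f_w+g\in K_w\ \Longrightarrow\ f_w-\varepsilon g\in K_w.\tag{2.3}$$
Then $(1+\varepsilon)\|g\|_X\le2R(K_w)_X$ for every such $g$, so $f_w$ has constant $2/(1+\varepsilon)$.

For (i), put $r:=\|f_w\|_Y$ and $\varepsilon:=(1-r)/(1+r)$. The function $f_w-\varepsilon g=(1+\varepsilon)f_w-\varepsilon(f_w+g)$ has norm at most $(1+\varepsilon)r+\varepsilon=1$, which gives (2.3).

For (ii), put $a:=Tf_w$ and $b:=Tg$, where $\lambda(g)=0$. Minimality of $f_w$ gives $\int|a|^{p-1}\operatorname{sign}(a)\,b\,d\nu=0$. Consequently
$$\|f_w+g\|_Y^p-\|f_w\|_Y^p=\int_{a\ne0}|a|^pD(b/a)\,d\nu+\int_{a=0}|b|^p\,d\nu .$$
By (2.2), the right side does not increase when $g$ is replaced by $-g/\kappa_p$. So (2.3) holds with $\varepsilon=1/\kappa_p$. ∎

Part (ii) covers the Sobolev norms $(\sum_{|\beta|\le s}\|\partial^\beta g\|_{L_p}^p)^{1/p}$. For such norms it improves the constant in [5, Theorem 3.1].

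**Corollary 2.2.** *In the setting of (1.1), let $Y$ be as in Theorem 2.1(ii) and let $\Sigma$ be closed under multiplication by nonnegative scalars. If $C>C_p$ and $\mu$ is small enough, then $\hat f$ is near optimal with constant $C$.*

*Proof.* Let $r:=\|f_w\|_Y$. By scaling, there is a $g\in\Sigma$ with $\|g\|_Y\le r$ and $\|g-f_w\|_X\le r\mu^2$. Comparison with $g$ gives
$$\|\lambda(\hat f)-w\|+\mu\|\hat f\|_Y\le r\mu(1+\mu).$$
Thus $\hat f/(1+\mu)$ lies in the compact set $rK$, and $\lambda(\hat f)\to w$ as $\mu\to0$. Every limit point of $\hat f$ is a minimal norm interpolant, and by strict convexity it equals $f_w$. Hence $\|\hat f-f_w\|_X\to0$, and Theorem 2.1 applies. ∎

**Remark 2.3.** We have $C_2=1$. For $p\ne2$ the function $D$ is not even, so $C_p>1$. For $p=4$, the inequality $D(-\kappa t)\ge D(t)$ is quadratic in $t$ after division by $t^2$. Its discriminant gives $\kappa_4+1/\kappa_4=1+\sqrt3$, that is,
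$$C_4=1+\sqrt{2/\sqrt3-1}=1.393\ldots$$

**Remark 2.4.** The constant $C_p$ is sharp for the univariate class $K=\{f:\ f(0)=0,\ \|f'\|_{L_p[0,1]}\le1\}$. Fix $\tau>0$ and a small $x_0>0$, and observe $f(1)=c$, where $c^{-p}=1+\tau x_0$. Then $f\in K_w$ means that $f'=c(1+v)$ with $\int v=0$ and $\int D(v)\le\tau x_0$.

We have $f(x_0)-f_w(x_0)=cx_0\bar v$, where $\bar v$ is the mean of $v$ on $[0,x_0]$. Jensen's inequality gives $\bar v\in[t_-,t_+]$. Each fixed interior value is attained by a two-valued $v$ when $x_0$ is small. Take $X=L_2(\delta_{x_0}+\varepsilon\,dx)$, and let $\varepsilon\to0$ and then $x_0\to0$. The ratio $E(f_w)/R(K_w)_X$ tends to the last ratio in (2.1).

## 3. Polytopes that hide a segment

The constant $2$ is attained when $K_w$ is a segment and $\hat f$ is one of its endpoints. We now construct polytopes that are close to a segment $[0,\rho^*]$, for which it is hard to find any point appreciably nearer to $\rho^*$ than the origin is. Apart from the polynomial time solvability of linear programs, we need one result from complexity theory. A *formula* is a conjunction of clauses, each a disjunction of at most three literals.

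**Theorem 3.1** (Valiant and Vazirani [16]). *Suppose that a randomized polynomial time algorithm finds, with probability at least $2/3$, the satisfying assignment of every formula that has exactly one. Then $\mathrm{NP}=\mathrm{RP}$.*

From now on $\Phi$ is a formula in $n$ variables with exactly one satisfying assignment $z^*$. We may assume that $n$ is large. The symbol $o(1)$ refers to $n\to\infty$ and is uniform in $\Phi$.

### 3.1. The construction

Put
$$L:=\lceil\log_2n\rceil,\qquad\theta:=1/L,\qquad h:=\lceil\sqrt L\,\rceil,\qquad k:=\lceil L/\log_2h\rceil .$$
Choose a prime $Q$ between $2kh(h+1)L^2$ and twice this number. Let $\mathbb F$ be the field with $Q$ elements, and set
$$H:=\{0,\dots,h-1\}\subset\mathbb F,\qquad u:=Q^k,\qquad\eta:=kh/Q .$$
Since $Q=O(L^4)$, both $u$ and $Q^{h+1}$ are bounded by polynomials in $n$. Moreover,
$$2(h+1)\eta\le\theta^2.\tag{3.1}$$

We have $h^k\ge n$. After adding variables that are forced to be $0$, we may index the variables of $\Phi$ by the points of $H^k$. Let $Z:\mathbb F^k\to\mathbb F$ be the polynomial of degree less than $h$ in each variable that agrees with $z^*$ on $H^k$. A *line* always means an axis-parallel line in $\mathbb F^k$.

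We use two kinds of subsets $S\subset\mathbb F^k$, which we call *views*, and we specify the *admissible* functions $A:S\to\mathbb F$ on each.

- $S$ has between one and four points. Then $A$ is admissible if it takes only the values $0,1$ on $S\cap H^k$ and satisfies every clause whose variables all lie in $S$.
- $S=\ell\cup\{y\}$, where $\ell$ is a line and $y$ is any point, possibly on $\ell$. Then $A$ is admissible if its restriction to $\ell$ is a polynomial of degree less than $h$.

Let $\Pi$ be the set of families $\pi=(\pi_S)$ with the following two properties. Each $\pi_S$ is a probability distribution on the admissible functions on $S$. Whenever $T\subset S$ and $1\le|T|\le4$, the marginal of $\pi_S$ on $T$ is $\pi_T$.

Thus $\Pi$ is defined by $\pi\ge0$ and by equations, each saying that a sum of unknowns equals $0$, $1$ or another unknown. This system can be written down from $\Phi$ in polynomial time.

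To $\pi\in\Pi$ we associate its one-point marginals
$$\rho(y,a):=\pi_{\{y\}}(A(y)=a),\qquad y\in\mathbb F^k,\ a\in\mathbb F .$$
These vectors form a polytope $P\subset\mathbb R^{uQ}$. The point masses at the restrictions of $Z$ belong to $\Pi$. So $P$ contains the indicator vector $\rho^*$ of the graph $\{(y,Z(y))\}$.

On $\mathbb R^{uQ}$ we use the normalization
$$\langle v,v'\rangle:=\frac1u\sum_{y,a}v(y,a)v'(y,a),\qquad\|v\|_q^q:=\frac1u\sum_{y,a}|v(y,a)|^q,$$
so that $\|\rho^*\|_q=1$. We write $\mathbb E_y$ for the average over $y\in\mathbb F^k$ and introduce the polytope
$$\mathcal E:=\Big\{e:\ \sum_a|e(y,a)|\le1\ \text{for all }y,\quad\mathbb E_y\max_a|e(y,a)|\le\theta\Big\}.$$
For every fixed $1<q<\infty$, its elements satisfy
$$\|e\|_q^q\le\mathbb E_y\max_a|e(y,a)|^{q-1}\le\theta^{\min(1,q-1)}=o(1).\tag{3.2}$$

### 3.2. The shape of $P$

**Theorem 3.2.** *Let $\pi\in\Pi$ have one-point marginals $\rho$, and put $\alpha:=\min_x\rho(x,Z(x))\in[0,1]$. Then*
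$$\rho=\alpha\rho^*+e\qquad\text{with }e\in\mathcal E .$$
*If $\alpha>\theta$, then $z^*$ can be computed from $\pi$ in polynomial time.*

*Proof.* For $x,y\in\mathbb F^k$, draw $A$ and $A'$ independently from $\pi_{\{x,y\}}$ and put
$$\Delta(y,x):=\operatorname{Prob}\big(A(y)=A'(y),\ A(x)\ne A'(x)\big).$$
Any view containing $x$ and $y$ gives the same probability. Using the view $\{x,v,y\}$, and distinguishing whether or not $A(v)=A'(v)$, we find
$$\Delta(y,x)\le\Delta(y,v)+\Delta(v,x).\tag{3.3}$$

*Step 1. For every $x$ we have $\mathbb E_y\Delta(y,x)\le\eta$.*

Let $y^j:=(x_1,\dots,x_j,y_{j+1},\dots,y_k)$, so that $y^0=y$ and $y^k=x$. Fix $y_{j+1},\dots,y_k$. Then $y^j$ is fixed, and $y^{j-1}$ is uniformly distributed on the line $\ell$ through $y^j$ in direction $j$. Two admissible functions on $\ell$ that differ at $y^j$ agree at fewer than $h$ points. Hence $\mathbb E_y\Delta(y^{j-1},y^j)\le h/Q$. Summing over $j$ and using (3.3) proves the claim.

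*Step 2. The function $\varepsilon(y):=\max_x\Delta(y,x)$ satisfies $\mathbb E_y\varepsilon(y)\le2\eta$.*

Average (3.3) over $v$. By Step 1, $\Delta(y,x)\le\mathbb E_v\Delta(y,v)+\eta$, and the right side does not depend on $x$. Now take the maximum over $x$, average over $y$, and use Step 1 again.

*Step 3. Conditioning on a likely value produces $Z$.*

Call $(y,a)$ *heavy* if $r:=\rho(y,a)$ satisfies $r^2>(h+1)\varepsilon(y)$, and fix a heavy pair. For a point $x$, let $(p_c)_{c\in\mathbb F}$ be the distribution of $A(x)$ given $A(y)=a$, and let $b(x)$ be a most likely value. Since
$$\Delta(y,x)\ge r^2\Big(1-\sum_cp_c^2\Big)\ge r^2(1-p_{b(x)}),$$
we have, for every $x$,
$$\operatorname{Prob}\big(A(x)\ne b(x)\ \big|\ A(y)=a\big)\le\frac{\varepsilon(y)}{r^2}<\frac1{h+1}.\tag{3.4}$$
Take a view containing $y$ and at most $h+1$ points of this view. By (3.4) and the union bound, some admissible function on the view agrees with $b$ at all of these points.

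We apply this first to $y$ together with one variable, or with the variables of one clause. Since $h+1\ge3$, the restriction of $b$ to $H^k$ is a satisfying assignment, and so it equals $z^*$.

We apply it next to the views $\ell\cup\{y\}$. On any $h+1$ points of a line, $b$ agrees with a polynomial of degree less than $h$. Keeping $h$ of the points fixed and varying the last, we see that $b$ is such a polynomial on the whole line. A function with this property on every line is determined by its values on $H^k$. Therefore $b=Z$, and in particular $a=b(y)=Z(y)$.

*Step 4. Conclusion.*

The vector $e:=\rho-\alpha\rho^*$ satisfies $0\le e\le\rho$, so $\sum_ae(y,a)\le1$. We claim that
$$e(y,a)\le\sqrt{(h+1)\varepsilon(y)}$$
for all pairs. This is clear if $(y,a)$ is not heavy. If it is heavy, then $a=Z(y)$, and (3.4) gives
$$\rho(x,Z(x))\ge r-\varepsilon(y)/r\ge r-\sqrt{\varepsilon(y)}\qquad\text{for every }x .$$
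Hence $e(y,a)=r-\alpha\le\sqrt{\varepsilon(y)}$, which proves the claim. Step 2, Jensen's inequality and (3.1) now give $\mathbb E_y\max_ae(y,a)\le\theta$, so $e\in\mathcal E$.

Finally, let $\alpha>\theta$. By Step 2 there is a $y$ with $\varepsilon(y)\le2\eta$, and $(y,Z(y))$ is heavy by (3.1). We find $z^*$ by computing $b$ for every pair with $\rho(y,a)>0$ and testing each result in $\Phi$. ∎

**Corollary 3.3.** *Fix $1<q<\infty$ and $0<c<1$. For large $n$, the assignment $z^*$ can be computed in polynomial time from $\Phi$ and any rational vector $\hat\rho$ with $\|\hat\rho-\rho^*\|_q\le c$.*

*Proof.* Fix a rational $\gamma\in(0,1-c)$, and let $\chi$ be the indicator vector of $\{\hat\rho\ge\gamma\}$. Since $\|\hat\rho\|_q\le2$, we have $\|\chi\|_2^2\le(2/\gamma)^q$. At a coordinate where $\rho^*=1$ and $\chi=0$, we have $|\hat\rho-\rho^*|>1-\gamma$. Hence
$$\langle\chi,\rho^*\rangle\ge c_1:=1-\Big(\frac c{1-\gamma}\Big)^q>0 .$$
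Maximize $\langle\chi,\rho\rangle$ over $\pi\in\Pi$ by linear programming. By Theorem 3.2 and (3.2), the maximizer satisfies
$$c_1\le\alpha+\|\chi\|_2\|e\|_2=\alpha+o(1).$$
So $\alpha>\theta$ for large $n$, and Theorem 3.2 yields $z^*$. ∎

## 4. Finite-dimensional model classes

In each of the lower bounds that follow, we assume that a smaller constant $C>0$ is tractable and use it to compute $z^*$. Theorem 3.1 then gives $\mathrm{NP}=\mathrm{RP}$.

### 4.1. Convex model classes

**Theorem 4.1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Fix $1<q<\infty$ and let $X=\ell_q^N$, where $N$ is part of the input.*

(i) *For $K=U(\ell_1^N)$ and arbitrary linear data, $C$ is tractable if and only if $C\ge2$.*

(ii) *Fix a rational $0<r\le1$. For polytopes $K=-K$ and linear data $w\in\lambda(rK)$, $C$ is tractable if and only if $C\ge1+r$.*

*Proof.* In both cases a minimal norm interpolant can be found by linear programming. The stated constants are therefore tractable by Theorem 2.1(i).

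For the lower bound in (i), let $C<2$. Write $\pi=(\rho,\pi')$, where $\pi'$ lists the distributions on the views with more than one point, and let $M$ be the number of these views. Put
$$f(\pi):=\frac1{u+\theta}\Big(\rho,\ \frac\theta M\pi'\Big).$$
As data we take the equations defining $\Pi$, written in the coordinates of $f$. They imply $\sum_if_i=1$, so a solution lies in $U(\ell_1^N)$ exactly when it is nonnegative. Hence $K_w=\{f(\pi):\pi\in\Pi\}$.

Let $\Gamma:=u^{1/q}/(u+\theta)$. By Theorem 3.2 and (3.2), the distance from $f(\pi)$ to $(\rho^*/2,0)/(u+\theta)$ is at most
$$\Gamma\big(|\alpha-\tfrac12|+\|e\|_q\big)+\frac\theta{u+\theta}\le\Gamma\big(\tfrac12+o(1)\big).$$
This bounds $R(K_w)_X$. Run the algorithm with $\delta=\theta/(u+\theta)$, and let $\hat\rho$ be $u+\theta$ times the first block of its output. Since $\rho^*\in P$, we get $\|\hat\rho-\rho^*\|_q\le C/2+o(1)$. Corollary 3.3 yields $z^*$.

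For the lower bound in (ii), let $C<1+r$. Let $K$ be the convex hull of $P\times\{1\}$ and its negative. It has a description of polynomial size, obtained by homogenizing two copies of the system for $\Pi$. We observe that the last coordinate equals $r$. Then $w\in\lambda(rK)$ and
$$K_w=\Big(\frac{1+r}2P-\frac{1-r}2P\Big)\times\{r\}.$$
We measure distances with the normalization of §3. By Theorem 3.2, $K_w$ lies within $\frac12+o(1)$ of $(\frac r2\rho^*,r)$.

Compute any $\pi^0\in\Pi$ and apply the decoding of Theorem 3.2 to it. If this does not yield $z^*$, then $\alpha\le\theta$, so the marginals $\rho^0$ of $\pi^0$ satisfy $\|\rho^0\|_q=o(1)$. In that case, run the algorithm with $\delta=\theta$ and let $\hat v$ be the first block of its output. Comparison with $\frac{1+r}2\rho^*-\frac{1-r}2\rho^0$ gives
$$\Big\|\frac2{1+r}\hat v-\rho^*\Big\|_q\le\frac C{1+r}+o(1),$$
and Corollary 3.3 applies. ∎

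Part (ii) shows that the difficulty is not confined to data on the boundary of $\lambda(K)$.

### 4.2. The unit ball of $\ell_p$

**Theorem 4.2.** *Assume $\mathrm{NP}\ne\mathrm{RP}$ and fix a rational $1<p<\infty$. For $K=U(\ell_p^N)$, linear data, and a polyhedral error norm given in the input, $C$ is tractable if and only if $C\ge C_p$. The lower bound holds already for the single measurement $\lambda(f)=\sum_if_i$.*

*Proof.* The ellipsoid method [10] finds an interpolant whose $\ell_p$ norm is within $\varepsilon$ of the minimum, in time polynomial in the input length and $\log(1/\varepsilon)$. By uniform convexity, its $\ell_p$ distance to $f_w$ is $O(\varepsilon^{1/\max(p,2)})$. The ratio $\|\cdot\|_X/\|\cdot\|_{\ell_p}$ is at most exponential in a polynomial of the input length. So $C_p$ is tractable by Theorem 2.1(ii).

Now let $C<C_p$. By (2.1), there is a rational $\tau>0$ whose roots $t_\pm$ satisfy $\max|t_\pm|>CR_0$, where $R_0:=(t_+-t_-)/2$. Fix $t\in(t_-,t_+)$ with $|t|>CR_0$. Define $c_0>0$ by $|t|=CR_0+3c_0$, and fix an integer $M\ge|t|/c_0$. These choices do not depend on $n$.

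*The instance.* Let $N=uQ$. By bisection, find a rational $c>0$ such that
$$\tau':=(c^{-p}-N)/u\in[\tau-\theta,\tau].$$
We observe $\sum_if_i=Nc$. Writing $f_i=c(1+v_i)$, we see that $f\in K_w$ if and only if $v$ belongs to
$$V:=\Big\{v:\ \sum_iv_i=0,\quad\frac1u\sum_iD(v_i)\le\tau'\Big\}.$$
Near optimality is unaffected by this change of variables, so we work with $V$. Define
$$|v|_{\mathcal E}:=\max_{e\in\mathcal E}\langle e,v\rangle,\qquad\|v\|_X:=\max_{\rho\in P}|\langle\rho,v\rangle|+M|v|_{\mathcal E}.$$
This is a polyhedral norm with a description of polynomial size. Since $\rho^*\in P$, Theorem 3.2 gives
$$|\langle\rho^*,v\rangle|+M|v|_{\mathcal E}\ \le\ \|v\|_X\ \le\ |\langle\rho^*,v\rangle|+(M+1)|v|_{\mathcal E}.\tag{4.1}$$

*The radius of $V$.* The function $D(s)$ is bounded below by a positive multiple of $s^2$ for $|s|\le1$, and of $|s|^p$ for $|s|\ge1$. So every $v\in V$ splits as $v'+v''$ with $\|v'\|_2+\|v''\|_p=O(1)$. By Hölder's inequality and (3.2), $|v|_{\mathcal E}=o(1)$ uniformly on $V$. Likewise $|\rho^*|_{\mathcal E}=o(1)$.

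For $v\in V$, Jensen's inequality gives $D(\langle\rho^*,v\rangle)\le\tau$, so $\langle\rho^*,v\rangle\in[t_-,t_+]$. Applying (4.1) to $v-\frac12(t_++t_-)\rho^*$, we obtain
$$R(V)_X\le R_0+o(1).$$

*Decoding.* Run the algorithm with $\delta=c\theta$. For large $n$ it gives a vector $\hat v$ such that
$$\|v-\hat v\|_X\le CR_0+c_0,\qquad v\in V.\tag{4.2}$$
Taking $v=0$ and using (4.1), we get $|\hat v|_{\mathcal E}\le|t|/M\le c_0$.

Next, let $v$ equal $t$ on the support of $\rho^*$ and $-t/(Q-1)$ elsewhere. Its coordinates sum to zero, and $u^{-1}\sum_iD(v_i)=D(t)+O(1/Q)$. Since $D(t)<\tau$, this vector lies in $V$ for large $n$. From (4.1) and (4.2),
$$\beta:=|\langle\rho^*,\hat v\rangle|\ge|t|-CR_0-c_0=2c_0 .$$

Finally, maximize $|\langle\rho,\hat v\rangle|$ over $\Pi$ by solving two linear programs. The maximizer $\rho=\alpha\rho^*+e$ satisfies
$$\beta\le|\langle\rho,\hat v\rangle|\le\alpha\beta+c_0 .$$
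Hence $\alpha\ge1/2$, and Theorem 3.2 yields $z^*$. ∎

## 5. Point values and recovery in $L_q$

In this section the model class and the error norm are fixed. The input consists only of the data sites and the values there. We consider two classes.

- **Sobolev class.** Here $\Omega=[0,1]^2$ and $K=\{f:\ \|\partial^\beta f\|_{L_\infty(\Omega)}\le1\text{ for all }|\beta|\le2\}$.
- **ReLU class.** Here $\Omega$ is the closed unit disc, and $K$ is the closed convex hull in $C(\Omega)$ of the functions $\pm(\omega\cdot x+b)_+$ with $|\omega|=1$ and $|b|\le2$.

**Theorem 5.1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Let $K$ be either of these classes and let $X=L_q(\Omega)$, $1<q<\infty$. For data consisting of point values, no constant $C<2$ is tractable.*

In both classes, four point values can force $f$ to be a sum of two univariate convex functions, up to a known term. We first show that further point values of such a sum can encode $P$.

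### 5.1. A preliminary result

We begin by rewriting the system for $\Pi$. There are a set $\mathcal V$ of names, which includes $\mathbf0$, $\mathbf1$ and the coordinates of $\pi$, and two lists $\mathcal T_1,\mathcal T_2$ of triples of names, with the following property. The solutions $\xi\in\mathbb R^{\mathcal V}$ of
$$\xi_{\mathbf0}=0,\qquad\xi_{\mathbf1}=1,\qquad(-1)^{i-1}(\xi_{\nu_1}-2\xi_{\nu_2}+\xi_{\nu_3})\ge0\quad\text{for }(\nu_1,\nu_2,\nu_3)\in\mathcal T_i,\ i=1,2,\tag{5.1}$$
lie in $[0,1]^{\mathcal V}$ and project onto $\Pi$.

To see this, note that the triple $(\nu,\mathbf0,\nu)\in\mathcal T_1$ expresses $\xi_\nu\ge0$. Given an equation of $\Pi$, pad both sides with $\mathbf0$ until each has $2^j\ge2$ terms. Average each side along a binary tree, introducing a name for every inner node and a common name for the two roots. Each averaging relation is a triple, which we put in both lists. The resulting system has polynomial size.

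Next we place the names on a grid. Put
$$N:=uQ,\qquad B:=N+|\mathcal V|+|\mathcal T_1|+|\mathcal T_2|+2,\qquad M:=LB,\qquad J:=2LNM,$$
and let $s_j:=j/J$ for $0\le j\le J$. A *run* is one name repeated at least three times. For $i=1,2$, we form a word $W_i(0),\dots,W_i(J)$ by concatenating the following *blocks*:

1. the run $\mathbf{000}$;
2. for $i=1$ only, one *long run* of $M+1$ letters for each of the $N$ coordinates of $\rho$;
3. one run of three letters for each name;
4. each triple of $\mathcal T_i$;
5. a final run of $\mathbf0$ that fills up the word.

The $j$-th letter sits at the node $s_j$, so each block occupies an interval. Each word has at most $B$ blocks, and at most $NM+3B\le\theta J$ letters precede the final run. The long run of $\rho(y,a)$ therefore occupies an interval $I_{y,a}\subset[0,\theta]$ of length $M/J$.

Let $G_i$ be the continuous piecewise linear function on $\mathbb R$ that vanishes on $(-\infty,0]$ and whose slope jumps by $9J$ at each endpoint of a block other than $0$ and $1$. It has no other breakpoints, so it is affine on each block. We consider the interpolation conditions
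$$\begin{aligned}g_1(s_j)+g_2(s_{j'})&=G_1(s_j)+G_2(s_{j'})&&\text{if }W_1(j)=W_2(j'),\\ g_1(s_j)+g_2(0)&=G_1(s_j)+1&&\text{if }W_1(j)=\mathbf1 .\end{aligned}\tag{5.2}$$

**Lemma 5.2.**

(i) *Let $g_1,g_2$ be convex on $[0,1]$ and satisfy (5.2) and $g_2(0)=0$. Then there is a $\rho\in P$ such that*
$$g_1=G_1+\sum_{y,a}\rho(y,a)\chi_{I_{y,a}}+r_1,\qquad g_2=G_2+r_2 .$$
*Each $r_i$ is bounded by $12$ in absolute value and is supported on a set of measure at most $3B/J$. It vanishes on the first run, the final run and all long runs of $W_i$.*

(ii) *Every $\rho\in P$ arises in this way from $C^1$ piecewise cubic functions with $0\le g_i''\le36J^2$.*

*Proof.* (i) Put $\psi_i:=g_i-G_i$. Every name occurs in both words. So the first line of (5.2) gives a vector $\xi$ with
$$\psi_1(s_j)=\xi_{W_1(j)},\qquad\psi_2(s_j)=-\xi_{W_2(j)}.\tag{5.3}$$
From $g_2(0)=0$ and the second line of (5.2), we get $\xi_{\mathbf0}=0$ and $\xi_{\mathbf1}=1$.

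The function $\psi_i$ is convex on each block. On the triples of $\mathcal T_i$, this gives the inequalities in (5.1). Hence $\xi\in[0,1]^{\mathcal V}$, and $\xi$ determines a vector $\rho\in P$. On a run, $\psi_i$ has the same value at both endpoints and at an interior point, so it is constant there.

On a cell $[s_j,s_{j+1}]$ with $j\ge1$, the function $g_i$ lies below its chord and above the extension of the preceding chord. The gap between these lines is at most the second difference of $g_i$ at $s_j$, which is at most $9+2$. Since $G_i$ is affine on the cell, $|\psi_i|\le12$. Finally, at most $3B$ cells lie outside the first, final and long runs.

(ii) Take a solution $\xi$ of (5.1) that extends $\rho$. On each block, let $\psi_i$ be the polynomial of degree at most two with the values (5.3), and put $g_i:=G_i+\psi_i$. Then $0\le g_i''\le2J^2$ on the block, and $|\psi_i'|\le2J$ at its endpoints.

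Consecutive blocks are separated by one cell, on which we define $g_i$ by cubic Hermite interpolation. Let $d_0$ be the slope of the chord on this cell minus the derivative at its left end. Let $d_1$ be the derivative at its right end minus the slope of the chord. Both numbers differ from $9J$ by at most $3J$. The second derivative of the cubic equals $2J(2d_0-d_1)$ at the left end and $2J(2d_1-d_0)$ at the right end. Both values lie in $[0,36J^2]$. ∎

### 5.2. Point values of a smooth function

Write $x=(s,t)\in[0,1]^2$ and put $\sigma:=1/(36J^2)$. We prescribe the point values that (5.2) imposes on
$$f(x)=-\tfrac12(s-t)^2+\sigma\big(g_1(s)+g_2(t)\big).\tag{5.4}$$

The functions from Lemma 5.2(ii) give elements of $K_w$. Indeed, $f_{st}=1$, and $f_{ss}$ and $f_{tt}$ take values in $[-1,0]$. Since $0\le\sigma g_i'(s)\le s$ and $g_i(0)=0$, the functions $f$, $f_s$ and $f_t$ are also bounded by $1$ in absolute value.

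Conversely, let $f\in K_w$. The four corners of the square are data sites, and their values give
$$\int_\Omega f_{st}=f(1,1)-f(1,0)-f(0,1)+f(0,0)=1 .$$
Thus $f_{st}=1$ almost everywhere. So $f$ has the form (5.4), and we may normalize $g_2(0)=0$. The inequalities $f_{ss},f_{tt}\ge-1$ say that $g_1$ and $g_2$ are convex. Hence Lemma 5.2(i) applies to every $f\in K_w$.

### 5.3. Neural networks

Let $\omega_1:=(12,5)/13$ and $\omega_2:=(-12,5)/13$. These unit vectors satisfy $|\omega_1+\omega_2|<1$ and $\omega_1\cdot\omega_2<0$. We use the coordinates $s:=4\omega_1\cdot x$ and $t:=4\omega_2\cdot x$. All points with $(s,t)\in[0,1]^2$ lie in the disc.

Let $m_i$ be the final slope of $G_i$, and put $\sigma:=1/(4m_1+4m_2)$. We prescribe the point values that (5.2) imposes on
$$f(x)=\sigma\big(g_1(s)+g_2(t)\big).\tag{5.5}$$
At the four additional sites $\omega_i$ and $\omega_i/2$ we prescribe the values of $\sigma(G_1(s)+G_2(t))$. These last values imply
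$$\Lambda(f):=2\sum_{i=1}^2\big(f(\omega_i)-f(\omega_i/2)\big)=1 .$$

The functions from Lemma 5.2(ii), extended by $G_i$ outside $[0,1]$, satisfy all of the data. They give elements of $K$, because $g_i(s)=\int_0^1(s-z)_+\,g_i''(z)\,dz$ represents $f$ as a positive mixture of neurons of total mass $4\sigma(m_1+m_2)=1$.

For the converse, consider a neuron $\phi(x)=(\omega\cdot x+b)_+$. Let $\beta_i\in[0,1]$ be the fraction of the segment $[\omega_i/2,\omega_i]$ on which $\phi>0$. Then
$$\Lambda(\phi)=\omega\cdot(\beta_1\omega_1+\beta_2\omega_2).$$
The parallelogram spanned by $\omega_1,\omega_2$ lies in the unit disc and meets the circle only at $\omega_1$ and $\omega_2$. So $|\Lambda(\phi)|\le1$. Up to an exchange of indices, equality requires $(\beta_1,\beta_2)=(1,0)$ and $\omega=\pm\omega_1$. The sign cannot be negative, because $-\omega_1\cdot x$ is larger on the second segment than on the first. Thus $|\Lambda(\phi)|=1$ implies that $\omega\in\{\omega_1,\omega_2\}$ and $\Lambda(\phi)=1$.

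Every $f\in K$ is the barycenter of a probability measure on the compact set of signed neurons. If $f\in K_w$, then $\Lambda(f)=1$, so this measure is carried by positive neurons with directions $\omega_1$ and $\omega_2$. Therefore $f$ has the form (5.5), where the $g_i$ are convex, nonnegative and nondecreasing on $\mathbb R$, and
$$\sup g_1'+\sup g_2'=m_1+m_2.\tag{5.6}$$
The datum $f(0)=0$ gives $g_i=0$ on $(-\infty,0]$. So Lemma 5.2(i) applies, and $g_i$ has slope $m_i$ on the final run. By convexity and (5.6), it keeps this slope afterwards. Hence $g_i=G_i$ outside $[0,1]$.

### 5.4. Proof of Theorem 5.1

In both cases, the data are rational and can be computed from $\Phi$ in polynomial time. Let $F$ be the known function obtained by taking $g_i=G_i$ in (5.4) or (5.5), and let $S_{y,a}:=\{x\in\Omega:\ s\in I_{y,a}\}$. We have shown that every $f\in K_w$ has the form
$$f=F+\sigma\sum_{y,a}\rho(y,a)\chi_{S_{y,a}}+\sigma r,\qquad\rho\in P,\tag{5.7}$$
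where $|r|\le24$ and $r$ is supported on a set of area at most $6B/J$. Every $\rho\in P$ occurs. Let $f^*\in K_w$ correspond to $\rho^*$.

Put $A_0:=M/J$ for the square and $A_0:=M/(2J)$ for the disc. The strips $S_{y,a}$ are disjoint and have area at most $A_0$. Since $I_{y,a}\subset[0,\theta]$, each strip contains a rectangle $S'_{y,a}$ with rational vertices and area at least $(1-\theta)A_0$.

Let $\Gamma:=\sigma(A_0u)^{1/q}$. Since $B/M=\theta$,
$$\|\sigma r\|_{L_q}\le24\,(12\theta)^{1/q}\,\Gamma=o(1)\,\Gamma .$$
By (5.7), Theorem 3.2 and (3.2), all of $K_w$ lies within $\Gamma(\frac12+o(1))$ of the function $F+\frac\sigma2\sum\rho^*(y,a)\chi_{S_{y,a}}$. Thus
$$R(K_w)_X\le\Gamma\big(\tfrac12+o(1)\big).$$

Suppose that $C<2$ is tractable. Running the algorithm with $\delta=\theta\sigma A_0\le\theta\Gamma$, we obtain an $\hat f$ with
$$\|\hat f-f^*\|_{L_q}\le\Gamma\big(C/2+o(1)\big).$$
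Let $\hat\rho(y,a)$ be the mean of $(\hat f-F)/\sigma$ over $S'_{y,a}$, computed with error at most $\theta/Q$. Jensen's inequality on each rectangle, together with (5.7) for $f^*$, gives
$$\|\hat\rho-\rho^*\|_q\le(1-\theta)^{-1/q}\big(C/2+o(1)\big)+\theta=C/2+o(1).$$
Corollary 3.3 yields $z^*$, and Theorem 3.1 gives $\mathrm{NP}=\mathrm{RP}$. ∎

**Remark 5.3.** On these instances the constant $2$ is easy to attain. Linear programming finds a point of $\Pi$, and Lemma 5.2(ii) turns it into an element of $K_w$. The whole difficulty lies in passing from $2$ to a smaller constant.

## 6. Concluding remarks

We have shown that the restriction $C>2$ in [5] reflects a computational threshold. Unless $\mathrm{NP}=\mathrm{RP}$, no choice of loss function, penalty or trial space lowers the constant below $2$ at polynomial cost, even for standard classes of functions of two variables. For $L_p$ model classes, the procedure (1.1) with a linear trial space does better than was known, and on $\ell_p$ balls its constant is again the threshold for general error norms.

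Some restrictions on the class and the norm are necessary. If $K$ is a polytope and $X=\ell_\infty^N$, then the coordinatewise midpoints of $K_w$ form a Chebyshev center, and they are found by linear programming. If $K$ is the unit ball of $W^1(L_\infty)$ and the data are point values, then $K_w$ has a largest and a smallest element, whose average is optimal in every $L_q$. So two is the lowest integer order of smoothness for which the Sobolev case of Theorem 5.1 can hold.

The lower bounds concern worst case data, and they do not exclude better constants for random data sites. Also, in Theorem 4.2 the error norm is part of the input. We have not determined the best tractable constant for $1<p<\infty$, $p\ne2$, when the error is always Euclidean.

## References

1. L. Babai, L. Fortnow, L. Levin and M. Szegedy, Checking computations in polylogarithmic time, *Proc. STOC*, 1991.
2. B. Barak, P. Raghavendra and D. Steurer, Rounding semidefinite programming hierarchies via global correlation, *Proc. FOCS*, 2011.
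3. A. Beck and Y. Eldar, Regularization in regression with bounded noise: a Chebyshev center approach, *SIAM J. Matrix Anal. Appl.* 29 (2007).
4. M. Bellare and P. Rogaway, The complexity of approximating a nonlinear program, *Math. Programming* 69 (1995).
5. P. Binev, A. Bonito, R. DeVore and G. Petrova, Optimal learning, arXiv:2203.15994.
6. A. Brieden, Geometric optimization problems likely not contained in APX, *Discrete Comput. Geom.* 28 (2002).
7. S. Foucart and C. Liao, Optimal recovery from inaccurate data in Hilbert spaces: regularize, but what of the parameter?, arXiv:2111.02601.
8. S. Foucart and C. Liao, S-procedure relaxation: a case of exactness involving Chebyshev centers, arXiv:2310.09677.
9. P. Gritzmann and V. Klee, Computational complexity of inner and outer $j$-radii of polytopes in finite-dimensional normed spaces, *Math. Programming* 59 (1993).
10. M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
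11. Y. Kalai, R. Raz and R. Rothblum, How to delegate computations: the power of no-signaling proofs, *Proc. STOC*, 2014.
12. C. Micchelli and T. Rivlin, A survey of optimal recovery, in *Optimal Estimation in Approximation Theory*, Plenum, 1977.
13. D. Průša and T. Werner, Universality of the local marginal polytope, *IEEE Trans. Pattern Anal. Mach. Intell.* 37 (2015).
14. H. Sherali and W. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM J. Discrete Math.* 3 (1990).
15. J. Traub and H. Woźniakowski, *A General Theory of Optimal Algorithms*, Academic Press, 1980.
16. L. Valiant and V. Vazirani, NP is as easy as detecting unique solutions, *Theoret. Comput. Sci.* 47 (1986).
17. Y. Xia, M. Yang and S. Wang, Chebyshev center of the intersection of balls: complexity, relaxation and approximation, *Math. Programming* 187 (2021).
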